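\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\erf}{erf}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{A Sliding-Window Proof of the Optimal Lipschitz Bounds\\ for Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predictions of a neural network can be certified against adversarial attacks once its Lipschitz constant is under control. Randomized smoothing provides such control by averaging the outputs over Gaussian noise. How much does it gain when the base classifier is already Lipschitz? Delattre, Araujo, Barth\'elemy and Allauzen answered with bounds involving the error function, which they obtained from Stein's lemma, a reflection of the noise and explicit Gaussian integrals. We give a proof that needs none of these steps. When an interval slides, the integral of a function over it changes only at the two ends. Summing this observation over the level sets of the Gaussian density gives the scalar and the vector bound together, with the same constants and without taking a derivative. A single example shows that both bounds are attained, and the argument applies to every radially non-increasing noise density.
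\end{abstract}

\section{Introduction}

A small change of the input, chosen by an adversary, can alter the decision of a deep classifier \citep{szegedy}. Certified defenses exclude such changes within a given radius. One such radius is the prediction margin divided by $\sqrt2$ times the Lipschitz constant of the classifier \citep{tsuzuku}, so a better bound on this constant gives a better certificate.

Randomized smoothing (RS) replaces a \emph{base classifier} by its average under Gaussian noise, the \emph{smoothed classifier} \citep{lecuyer,cohen}. This average is Lipschitz as soon as the base classifier is bounded \citep{salman}, and it also inherits any Lipschitz bound that the base classifier has. The main theorem of \citet{lvm} shows that the two properties together give a strictly better constant than either one alone.

In this work, we prove that theorem by reducing it to an observation about moving averages. Our contributions are the following:
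\begin{itemize}
\item We prove a one-dimensional inequality by checking it on intervals and integrating over level sets, see Section~\ref{sec:window}. Both bounds of \citet{lvm} follow, and they differ only through the diameter of the output set, see Section~\ref{sec:bounds}.
\item We show that both bounds are attained, with an extremal classifier that takes its values in the simplex, see Section~\ref{sec:bounds}.
\item We obtain from the same inequality the optimal constant for any radially non-increasing noise density, see Section~\ref{sec:noise}.
\end{itemize}

\section{Background \& Related Work}

We first recall the theorem and its existing proof, then the earlier ideas on which our proof draws.

\subsection{Notation}

The Euclidean norm is $\norm{\cdot}$, the Lipschitz constant of a function $h$ for this norm is $L(h)$, and the length of an interval $I$ is $|I|$. For $\sigma>0$ and a bounded Borel function $h:\R^d\to\R^m$, the smoothed function is
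\[
\tilde h(x)=\E_{\delta\sim\mathcal N(0,\sigma^2I)}[h(x+\delta)] \ .
\]
We write $\varphi$ for the density of $\mathcal N(0,\sigma^2)$. Thus $\varphi\le\varphi(0)=1/\sqrt{2\pi\sigma^2}$ and, by the definition of the error function, $\int_{-a}^a\varphi=\erf\bigl(a/(\sqrt2\,\sigma)\bigr)$.

For $c$ classes and $r>0$, the $r$-simplex is $\Delta_r^{c-1}=\{p\in\R^c \mid p\ge0,\ \sum_kp_k=r\}$. In the setting of \citet{lvm}, a network $f:\R^d\to\R^c$ is followed by a simplex map $s^r:\R^c\to\Delta_r^{c-1}$, and the function to be smoothed is $h=s^r\circ f$. Their smoothed classifier $\tilde f$ is our $\tilde h$.

\subsection{Lipschitz Bounds for Randomized Smoothing}

For $h$ with values in $[0,1]$ and $\sigma=1$, \citet[Lemma~1]{salman} proved that $L(\tilde h)\le\sqrt{2/\pi}$. The following theorem improves this bound and brings in the regularity of $h$.

\begin{thm}[{\citealp[Theorem~2]{lvm}}]\label{thm:lvm}
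Let $h=s^r\circ f:\R^d\to\Delta_r^{c-1}$. If the coordinate $h_k$ is Lipschitz continuous, then
\begin{equation}\label{eq:scalar}
L(\tilde h_k)\le L(h_k)\erf\left(\frac{r}{2^{3/2}L(h_k)\sigma}\right)\le\min\left\{\frac{r}{\sqrt{2\pi\sigma^2}},\,L(h_k)\right\} \ .
\end{equation}
If $h$ is Lipschitz continuous, then
\begin{equation}\label{eq:vector}
L(\tilde h)\le L(h)\erf\left(\frac{r}{2L(h)\sigma}\right)\le\min\left\{\frac{r}{\sqrt{\pi\sigma^2}},\,L(h)\right\} \ .
\end{equation}
\end{thm}

The original proof has three stages. The lemma of \citet{stein} shows that $\tilde h_k$ is differentiable and expresses its gradient as an expectation. A reflection of the noise then bounds this gradient by $\frac1{2\sigma^2}\E\min\{r|Z|,2L(h_k)Z^2\}$, where $Z\sim\mathcal N(0,\sigma^2)$. Finally, this expectation is computed on three intervals, and the error function remains after the exponential terms cancel. The stages are repeated with Jacobians for Eq.~(\ref{eq:vector}), and Jensen's inequality gives the two minima.

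\citet[Appendix~A.3]{chen} also start from the gradient, and reduce the scalar question to a maximization over bounded Lipschitz functions of one variable. Bounds for $\tilde h_k$ composed with the Gaussian quantile function are given by \citet[Theorem~3]{lvm} and \citet{bridging}. These are separate results, which we do not treat. For parabolic equations, \citet{andrews} obtain sharp gradient bounds from the modulus of continuity of the initial data, using a two-point maximum principle.

\subsection{Uniform Noise and Level Sets}

Both ingredients of our proof are classical. The first is that a uniform distribution largely overlaps its small translates. It underlies the certificate of \citet{lee} for uniform noise, stated as a Lipschitz bound by \citet[Theorem~1]{levine}. The second is that a symmetric unimodal density is a mixture of uniform densities on centered intervals \citep{khintchine}. This decomposition into level sets is used by \citet{anderson} to compare shifted integrals, and by \citet{wilson} to couple shifted Gaussians. Level sets also appear in the RS certificates of \citet{yang}. What we add is that the two ingredients together give the exact constants of Theorem~\ref{thm:lvm}.

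From \citet{lvm} we keep the splitting of the noise along one direction, the idea of bounding an increment by the smaller of its two available bounds, and the ramp as extremal profile.

\section{From Sliding Windows to Gaussian Smoothing}

Throughout this section we fix $L,D>0$ and consider functions between Euclidean spaces that are $L$-Lipschitz and whose range has diameter at most $D$. Equivalently,
\begin{equation}\label{eq:hyp}
\norm{h(x)-h(x')}\le L\min\{\norm{x-x'},\,2a\}\quad\text{for all }x,x',\qquad\text{where } a:=\frac{D}{2L} \ .
\end{equation}
Complete proofs are in Appendix~\ref{app:proofs}. They use none of the results cited above.

\subsection{Sliding Windows in One Dimension}\label{sec:window}

Let $g$ satisfy Eq.~(\ref{eq:hyp}) on $\R$, and slide a centered interval $I$ by a distance $b$. It gains a piece of length $b$ at one end and loses such a piece at the other. Corresponding points of the two pieces are at distance $|I|$, so the integral of $g$ changes by at most
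\[
bL\min\{|I|,2a\}=bL\,\bigl|I\cap[-a,a]\bigr| \ .
\]
Writing the minimum as the length of an intersection is the key step. In this form the bound is linear in the indicator of $I$, so it passes to mixtures of centered intervals with nothing to compute.

\begin{lemma}\label{lem:window}
Let $g:\R\to\R^m$ satisfy Eq.~(\ref{eq:hyp}). Let $w:\R\to[0,\infty)$ be integrable, even, and non-increasing on $[0,\infty)$. Then, for every $b>0$,
\[
\left\lVert\int_\R\bigl(g(t+b)-g(t)\bigr)\,w(t)\,dt\right\rVert\le bL\int_{-a}^aw(t)\,dt \ .
\]
\end{lemma}

For a monotone scalar $g$, this is a variant of the inequality of \citet{steffensen}. Here $g$ may oscillate and take vector values.

\subsection{Optimal Lipschitz Bounds for RS}\label{sec:bounds}

Taking $w=\varphi$ along the line through two inputs gives the bound in any dimension.

\begin{thm}\label{thm:main}
Let $h:\R^d\to\R^m$ satisfy Eq.~(\ref{eq:hyp}). Then
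\begin{equation}\label{eq:main}
L(\tilde h)\le L\int_{-a}^a\varphi(t)\,dt=L\erf\left(\frac{D}{2^{3/2}L\sigma}\right)\le\min\left\{\frac{D}{\sqrt{2\pi\sigma^2}},\,L\right\} \ .
\end{equation}
\end{thm}

Theorem~\ref{thm:lvm} consists of the cases $D=r$ and $D=\sqrt2\,r$. The error function now has a direct meaning. A function of slope $L$ needs a distance $2a$ to cross a range of diameter $D$, and the factor gained by smoothing is the probability that the noise falls in a centered slab of that width. A function that crosses its range in exactly this way is extremal.

\begin{prop}\label{prop:sharp}
Let $p,q\in\R^m$ with $\norm{q-p}=D$, and let $\rho(t)=\max\{-a,\min\{t,a\}\}$. The function
\[
h(x)=\frac{p+q}{2}+\rho(x_1)\,\frac{q-p}{2a}
\]
takes its values in the segment $[p,q]$, and satisfies $L(h)=L$ and $L(\tilde h)=L\int_{-a}^a\varphi$. In particular, for $c\ge2$, the first inequalities of Eq.~(\ref{eq:scalar}) and Eq.~(\ref{eq:vector}) are attained for all $d$, $r$, $\sigma$ and every positive value of the Lipschitz constant.
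\end{prop}

The scalar example is that of \citet{lvm}. Their vector example has a single non-zero coordinate and leaves the simplex. Running the ramp along an edge shows that Eq.~(\ref{eq:vector}) is optimal among simplex-valued classifiers too.\footnote{Their appendix restates Eq.~(\ref{eq:vector}) with $2^{3/2}$ in place of $2$. Their main text and the end of their computation both have $2$, and Proposition~\ref{prop:sharp} confirms that this is the right constant.}

\subsection{Beyond Gaussian Noise}\label{sec:noise}

Lemma~\ref{lem:window} requires no smoothness of the weight. It therefore covers other noise distributions, such as the uniform distribution on a ball.

\begin{prop}\label{prop:radial}
Let $\delta$ have density $z\mapsto\psi(\norm z)$ on $\R^d$, where $\psi:[0,\infty)\to[0,\infty)$ is non-increasing. If $h:\R^d\to\R^m$ satisfies Eq.~(\ref{eq:hyp}), then the Lipschitz constant of $x\mapsto\E[h(x+\delta)]$ is at most $L\,\Prob(|\delta_1|\le a)$. Equality holds for the function of Proposition~\ref{prop:sharp}.
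\end{prop}

\section{Conclusion}

The optimal Lipschitz bounds for randomized smoothing follow from an inequality for one sliding interval, integrated over the level sets of the noise. The output set enters only through its diameter, and the noise only through the probability of a slab. Certificates based on these bounds can therefore be transferred to other output sets and other radially non-increasing noise densities by changing these two numbers.

\clearpage
\appendix

\section{Proofs of the Lipschitz Bounds}\label{app:proofs}

\subsection{Proof of Theorems~\ref{thm:lvm} and~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $I$ be an interval with endpoints $-T$ and $T$. Since $\int_{-T+b}^{T+b}g-\int_{-T}^{T}g=\int_{T}^{T+b}g-\int_{-T}^{-T+b}g$, Eq.~(\ref{eq:hyp}) gives
\begin{equation}\label{eq:window}
\begin{split}
\left\lVert\int_I\bigl(g(t+b)-g(t)\bigr)\,dt\right\rVert
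&=\left\lVert\int_0^b\bigl(g(t+T)-g(t-T)\bigr)\,dt\right\rVert\\
&\le bL\min\{2T,2a\}=bL\,\bigl|I\cap[-a,a]\bigr| \ .
\end{split}
\end{equation}
For $y>0$, the level set $I_y=\{t \mid w(t)>y\}$ is such an interval or is empty, and $w(t)=\int_0^\infty\mathbf 1_{I_y}(t)\,dy$. As $g$ is bounded and $w$ is integrable, Fubini's theorem gives
\begin{align*}
\left\lVert\int_\R\bigl(g(t+b)-g(t)\bigr)\,w(t)\,dt\right\rVert
&=\left\lVert\int_0^\infty\!\!\int_{I_y}\bigl(g(t+b)-g(t)\bigr)\,dt\,dy\right\rVert\\
&\le bL\int_0^\infty\bigl|I_y\cap[-a,a]\bigr|\,dy=bL\int_{-a}^aw(t)\,dt \ . \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x\in\R^d$, a unit vector $v$ and $b>0$. Write $\delta=Zv+W$, where $Z=v^\top\delta$ has density $\varphi$ and is independent of $W$. The function $g(t)=\E[h(x+tv+W)]$ satisfies Eq.~(\ref{eq:hyp}), being an average of functions that do. By Lemma~\ref{lem:window},
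\[
\norm{\tilde h(x+bv)-\tilde h(x)}=\left\lVert\int_\R\bigl(g(t+b)-g(t)\bigr)\,\varphi(t)\,dt\right\rVert\le bL\int_{-a}^a\varphi(t)\,dt \ .
\]
This is the first inequality of Eq.~(\ref{eq:main}). The second holds because $\int_{-a}^a\varphi\le\min\{2a\varphi(0),1\}$ and $2aL=D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lvm}]
The coordinate $h_k$ takes its values in $[0,r]$, so Theorem~\ref{thm:main} with $L=L(h_k)$ and $D=r$ gives Eq.~(\ref{eq:scalar}). Any $p,q\in\Delta_r^{c-1}$ have non-negative entries summing to $r$, so $\norm{p-q}^2\le\norm p^2+\norm q^2\le2r^2$. Theorem~\ref{thm:main} with $L=L(h)$ and $D=\sqrt2\,r$ therefore gives Eq.~(\ref{eq:vector}).
\end{proof}

\begin{rmk}
The bounds also hold for the Lipschitz constants $0$ and $\infty$, with the middle terms read as limits. In the first case the function is constant. The second case occurs for a discontinuous simplex map such as $\mathrm{hardmax}$. There we bound the left side of Eq.~(\ref{eq:window}) by $bD$. Since $I_y$ is empty for $y\ge\varphi(0)$, the same proof gives $L(\tilde h)\le D\varphi(0)=D/\sqrt{2\pi\sigma^2}$.
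\end{rmk}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
The function $\rho$ has range $[-a,a]$ and Lipschitz constant $1$, and $\norm{q-p}/(2a)=L$. Hence $h$ has range $[p,q]$ and $L(h)=L$. Let $e_1$ be the first basis vector of $\R^d$. The difference quotients of $\rho$ lie in $[0,1]$ and $\delta_1$ has no atoms, so dominated convergence gives
\[
L(\tilde h)\ge\frac{\norm{\tilde h(be_1)-\tilde h(0)}}{b}=L\,\E\left[\frac{\rho(\delta_1+b)-\rho(\delta_1)}{b}\right]\xrightarrow[b\downarrow0]{}L\,\Prob(|\delta_1|\le a) \ .
\]
This matches the upper bound of Theorem~\ref{thm:main}.

Now take $p=(r,0,\dots,0)$ and $q=(0,r,0,\dots,0)$ in $\R^c$. Then $h$ maps into $\Delta_r^{c-1}$ and $D=\sqrt2\,r$, so $h$ attains Eq.~(\ref{eq:vector}). Its coordinate $h_2$ is a scalar ramp of the same form from $0$ to $r$, with Lipschitz constant $L/\sqrt2$, so it attains Eq.~(\ref{eq:scalar}). Finally, $h=s^r\circ f$ with $f=h$ and $s^r$ the Euclidean projection onto $\Delta_r^{c-1}$, which is the generalized $\mathrm{sparsemax}$ of \citet{lvm}.
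\end{proof}

\subsection{Proof of Proposition~\ref{prop:radial}}

\begin{proof}
Fix $x\in\R^d$, a unit vector $v$ and $b>0$. For $z\in v^\perp$, set $g_z(t)=h(x+z+tv)$ and $w_z(t)=\psi\bigl(\sqrt{\norm z^2+t^2}\bigr)$. The function $g_z$ satisfies Eq.~(\ref{eq:hyp}). The weight $w_z$ is even, non-increasing on $[0,\infty)$, and integrable for almost every $z$. Applying Lemma~\ref{lem:window} and integrating over $z$, we get
\[
\bigl\lVert\E[h(x+bv+\delta)]-\E[h(x+\delta)]\bigr\rVert\le bL\int_{v^\perp}\int_{-a}^aw_z(t)\,dt\,dz=bL\,\Prob(|v^\top\delta|\le a) \ .
\]
By radial symmetry, $v^\top\delta$ has the law of $\delta_1$. The lower bound in the proof of Proposition~\ref{prop:sharp} only uses that $\delta_1$ has no atoms, so it gives the equality case.
\end{proof}

\end{document}
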